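# Proactive Resource Allocation with Imperfect Statistics: A Two-Thirds Law for Power-Law Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** User demands and wireless channels can be predicted, but rarely with exactly the right statistics. We determine what such errors cost a scheduler that may serve requests up to $T$ slots early. Demands and channels take finitely many values and may be arbitrarily correlated across users and time. The benchmark is the best causal scheduler that knows their true law. Suppose that the cost is a power $\alpha>1$ of the load and that the predictor's excess log-loss is at most $\kappa\le 1/T$ per slot. We prove that the minimax increase in average cost, relative to the peak reactive cost, is $(T\kappa)^{2/3}$ up to factors that depend only on $\alpha$. Exact optimization against the predictor attains this order. We also obtain matching bounds for forecasts whose error per slot grows with lead time. The upper bounds extend to a class of convex costs with smoothness and curvature conditions. The results concern information rather than computation.

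## I. Introduction

Mobile users follow routines [1], which makes their requests and their channels partly foreseeable. A service provider (SP) can exploit this by delivering content early, when the network is lightly loaded or the channel is good. Such proactive resource allocation was proposed in [2]. Convex costs with uncertain demand were treated in [3], and Muppirisetty, Tadrous, Eryilmaz and Wymeersch [4] added cyclo-stationary channel statistics. The policies in [3], [4] are designed for a long service window $T$ and assume that the SP has the true statistics.

In practice, statistics come from limited measurements, omit correlations, and deteriorate with lead time. Predictors are usually trained and compared by their log-loss, while the SP cares about network cost. The basic question is how one converts into the other.

Model error has been studied for general Markov decision processes. Continuity of the average cost is established in [5]. Loss bounds that are linear in a distance between transition kernels are given in [6], [7], under discounting or regularity conditions on the dynamics. In linear-quadratic control the loss is quadratic in the parameter error [8]. Excess log-loss $\kappa$ is locally a squared distance, so these results suggest a loss of order $\kappa^{1/2}$ or $\kappa$.

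A second line of work uses point forecasts over a horizon $W$. Averaging overlapping plans gives a horizon error of order $1/W$ [9], [10]. Faster decay is obtained in [11], [12] for costs that are strongly convex in the decisions. That condition fails in proactive scheduling, where many schedules produce the same loads. None of these results determines the cost of wrong *statistics* relative to the optimal causal scheduler.

We show that the worst-case exponent is $2/3$. Our contributions, all for finite state spaces, are as follows.

- For power-law costs and $T\kappa\le1$, every scheduler loses order $(T\kappa)^{2/3}$ in the worst case. This holds even for independent slots and a cyclo-stationary predictor, as in [4].
- For the regular costs of Definition 1, exact optimization against the predictor loses at most this order. No stationarity, independence or mixing is needed. The constant depends only on the regularity parameter, and not on the window, the number of users or the number of states.
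- Suppose forecasts of the next $W$ slots have error at most $K(W)$, with $K(W)/W$ nondecreasing. For power-law costs, the minimax loss has order $\min\{1,\inf_W[(T/W)^2+K(W)]\}$.

The proofs borrow several ideas. Averaging plans comes from [9]. Our squared-sine weights follow the IMS localization method [13]. The exponential moment argument is Khas'minskii's [14]. Variance-sensitive changes of measure in Hellinger distance are standard (see, e.g., [15]), and the lower bound uses Assouad's independent hidden bits [16]. The main new step is to change measure inside a localized optimality condition, whose second moment is then absorbed by the curvature of the cost.

Section II gives the system model and Section III the prediction model. Section IV states the bounds and the policies. Section V discusses consequences, and Section VI concludes. Proofs are in the appendices.

*Notation.* Vectors are bold, and $\mathbf 1$ is the all-ones vector. Vector inequalities and absolute values are coordinatewise. We write $x_+=\max\{x,0\}$ and $\omega_1^t=(\omega_1,\dots,\omega_t)$. Relative entropy, in nats, is denoted by $\mathrm{KL}$.

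## II. System Model

We use the service model of [4]. There are $N$ users and slots $t=1,2,\dots$, and each request needs $S$ units of service.

### A. Demand and channel statistics

At the start of slot $t$ the SP observes a state $\omega_t$ in a finite set $\Omega$. The state determines the demands $\mathbf d_t\in\{0,1\}^N$ and the channel gains $\mathbf g_t\in(0,\infty)^N$. It may also contain side information, such as locations. The law $P$ of $(\omega_t)_{t\ge1}$ is arbitrary and is not affected by the SP.

### B. Cost function

A load vector $\mathbf L$ costs $C_d(\mathbf L;\mathbf g)$, and we write $C_t=C_d(\cdot\,;\mathbf g_t)$. The *power-law costs*, for dedicated and for shared channels, are

$$
\sum_{n=1}^N \frac{L_n^\alpha}{g_n}
\qquad\text{and}\qquad
\Big(\sum_{n=1}^N \frac{L_n}{g_n}\Big)^{\alpha},\qquad \alpha>1. \tag{1}
$$

The numerical study in [4] uses the first, with $\alpha=4$. Our upper bounds hold for a larger class. For a differentiable convex function $C$, let

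$$D(\mathbf b,\mathbf a)=C(\mathbf b)-C(\mathbf a)-\nabla C(\mathbf a)\cdot(\mathbf b-\mathbf a).$$

**Definition 1 (Regular cost).** Let $A\ge1$. A cost is *$A$-regular* if each $C=C_d(\cdot\,;\mathbf g)$ is nonnegative and nondecreasing on $\mathbb R_+^N$ and has a differentiable convex extension to $\mathbb R^N$ with the following property. For all $\mathbf a,\mathbf b\ge0$, $\rho\in[0,3]$ and $|\mathbf e|\le\rho(\mathbf a+\mathbf b)$, setting $M=A(C(\mathbf a)+C(\mathbf b))$,

$$D(\mathbf a+\mathbf e,\mathbf a)\le\tfrac12D(\mathbf b,\mathbf a)+\rho^2M, \tag{R1}$$

$$|\nabla C(\mathbf a)\cdot\mathbf e|\le\rho M, \tag{R2}$$

$$\big(\nabla C(\mathbf a)\cdot(\mathbf a-\mathbf b)\big)^2\le M\,D(\mathbf b,\mathbf a). \tag{R3}$$

These are scale-free forms of smoothness, polynomial growth and curvature. Appendix C shows that both costs in (1) are regular, with $A$ depending only on $\alpha$. It also covers smooth, strongly convex costs.

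*1) Reactive network model.* Without proactive service the load is $S\mathbf d_t$. Our unit of cost is the peak reactive cost

$$c_0=\max_{\omega\in\Omega}C_d(S\mathbf 1;\mathbf g(\omega)),$$

which we assume is positive.

*2) Proactive network model.* A *schedule* gives user $n$, in slot $t$, an amount $u_{n,t}(\tau)\ge0$ toward a possible request in slot $t+\tau$, where $1\le\tau\le T$. Each control is a function of $\omega_1^t$, and controls before slot 1 are zero. On every path we require $\sum_\tau u_{n,t-\tau}(\tau)\le S$. The load is

$$L_{n,t}=d_{n,t}\Big(S-\sum_{\tau=1}^Tu_{n,t-\tau}(\tau)\Big)+\sum_{\tau=1}^Tu_{n,t}(\tau).$$

We call the possible requests of slot $j$ *job $j$*. Let $\mathbf y(t,j)\ge0$ be the service that job $j$ receives in slot $t$, including the reactive part when $t=j$. Then

$$\mathbf L_t=\sum_{j=t}^{t+T}\mathbf y(t,j)\le(T+1)S\mathbf 1.$$

The feasible set is a product over jobs of convex sets. A schedule *for a set of jobs* is defined in the same way, with $\mathbf y(\cdot,j)=0$ for all other jobs.

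The average cost of a schedule and the optimal cost are

$$c(\mathbf y)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E_P\,C_t(\mathbf L_t),\qquad c^*=\inf_{\mathbf y}c(\mathbf y).$$

Thus $c^*$ is the exact optimum for the given finite window and the true law.

## III. Demand and Channel Predictability

### A. Forecasts and their errors

Before slot $s$ the SP receives a *forecast* $\hat P_s$. This is a law for $(\omega_s,\omega_{s+1},\dots)$ that may depend on $\omega_1^{s-1}$. Let $P_s$ be the true conditional law, and let a superscript $W$ denote restriction to the first $W$ slots. The forecast error at horizon $W$ is

$$\mathcal K_W=\limsup_{H\to\infty}\frac1H\sum_{s=1}^H\mathbb E_P\,\mathrm{KL}\big(P_s^W\,\|\,\hat P_s^W\big).$$

In the simplest case the SP is given one *model* $\hat P$, and the forecasts are its conditional laws. Its excess log-loss per slot is

$$\kappa(P,\hat P)=\limsup_{H\to\infty}\frac1H\,\mathrm{KL}\big(P^H\,\|\,\hat P^H\big).$$

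Each slot belongs to at most $W$ forecast intervals, so the chain rule gives

$$\mathcal K_W\le W\,\kappa(P,\hat P). \tag{2}$$

In general, successive forecasts need not be consistent with one model. An *error profile* is a function $K:\mathbb N\to[0,\infty]$ with $K(W)/W$ nondecreasing. Forecasts *obey* $K$ if $\mathcal K_W\le K(W)$ for all $W$.

### B. The price of imperfect statistics

A *policy* $\wp$ chooses feasible controls from the states and forecasts received so far. It knows $\Omega$, the cost and the error bound, and it may learn from the past. By convexity, randomization does not help. Writing $c^\wp$ for its average cost, define

$$\Delta(T,\kappa)=\inf_\wp\ \sup\ \frac{c^\wp-c^*}{c_0}.$$

The supremum is over finite state sets and pairs $(P,\hat P)$ with $\kappa(P,\hat P)\le\kappa$. We define $\Delta(T,K)$ in the same way, with the supremum over laws and forecasts that obey $K$. Reactive service shows that both quantities are at most 1.

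## IV. Proactive Service with Imperfect Statistics

For each prediction model we first give a lower bound for all policies, and then a policy that attains its order.

### A. A single predictive model

**Theorem 2.** For either cost in (1) there is $a_\alpha>0$ such that, for all $N$, $T$ and $\kappa\ge0$,

$$\Delta(T,\kappa)\ge a_\alpha\min\{1,(T\kappa)^{2/3}\}.$$

The bound holds with certain demands and under either one of the following further restrictions:

1. The slots are independent under both $P$ and $\hat P$, and $\hat P$ is cyclo-stationary.
2. The gains take three fixed values that do not depend on $T$ or $\kappa$.

*Proof.* See Appendix A.

*Remark.* The exponent has a simple origin. Misjudging the probability of one future channel event by $\nu$ costs about $\nu^2$ nats. It changes the optimal load by about $\nu$ during the $T/\nu$ preceding slots, which is the time needed to fill the window at that extra rate. Each of those slots loses about $\nu^2$. Repeating the pattern gives $\kappa\approx\nu^3/T$ and a loss of about $\nu^2$ per slot.

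**Definition 3 (Policy $\wp_{\mathcal M}$).** Fix the states before slot $s$, and let $R$ be a law for the remaining states. A schedule is *stable under $R$* if no feasible change to finitely many controls in slots $t\ge s$ lowers its $R$-expected cost, summed over the affected slots. Policy $\wp_{\mathcal M}$ follows any schedule that is stable under $\hat P$, with $s=1$.

A stable schedule exists for every law. To see this, minimize the expected cost of slots $1,\dots,H$ and take a pointwise convergent subsequence as $H\to\infty$. Replacing the service of a fixed finite set of jobs cannot improve these minimizers for large $H$, and this inequality passes to the limit.

A schedule that is stable under $P$ attains $c^*$. Indeed, replacing its first $H$ jobs by those of any competitor shows that its $H$-slot cost exceeds the competitor's by at most a constant independent of $H$. Stability is also preserved by conditioning on a history of positive probability, since a change can be confined to that history.

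**Theorem 4.** Let the cost be $A$-regular, and suppose $\kappa(P,\hat P)\le\kappa\le1/T$. Then

$$c^{\wp_{\mathcal M}}-c^*\le B_A\,c_0\,(T\kappa)^{2/3},$$

where $B_A$ depends only on $A$. Consequently, for either cost in (1) and all $\kappa\ge0$,

$$\Delta(T,\kappa)=\Theta\big(\min\{1,(T\kappa)^{2/3}\}\big),$$

with constants that depend only on $\alpha$.

*Proof.* See Appendix B.

Policy $\wp_{\mathcal M}$ does not need to know $\kappa$.

### B. Forecasts that deteriorate with lead time

For an error profile $K$, put

$$\Lambda(T,K)=\min\Big\{1,\ \inf_{W\ge1}\Big[\frac{T^2}{W^2}+K(W)\Big]\Big\}.$$

**Theorem 5.** For either cost in (1) there is $a_\alpha>0$ such that $\Delta(T,K)\ge a_\alpha\Lambda(T,K)$ for all $N$, all $T$ and all error profiles $K$.

*Proof.* See Appendix A.

**Definition 6 (Policy $\wp_W$).** Let $W\ge13T$ and $W'=W-T+1$. Define

$$\theta(\ell)=\frac2{W'}\sin^2\frac{\pi(\ell-T+1)}{W'}\qquad(T\le\ell\le W-1),$$

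and let $\theta(\ell)=0$ otherwise. These weights sum to one.

Before slot $s\ge1$, compute a *plan* $\mathbf y^s$. This is a schedule for the jobs $\mathcal J_s=\{s+T,\dots,s+W-1\}$ that minimizes the $\hat P_s$-expected cost of the slots $I_s=\{s,\dots,s+W-1\}$. For $s\le0$, let $\mathbf y^s$ be reactive. Run every plan on the observed states, and serve

$$\mathbf y(t,j)=\sum_s\theta(j-s)\,\mathbf y^s(t,j). \tag{3}$$

Each job receives a convex combination of feasible services, so (3) is feasible. It is causal because plan $s$ serves nothing before slot $s$.

**Theorem 7.** For every $A$-regular cost, every law $P$, all forecasts and all $W\ge13T$,

$$c^{\wp_W}-c^*\le B_A\,c_0\Big(\frac{T^2}{W^2}+\mathcal K_W\Big),$$

where $B_A$ depends only on $A$. Consequently, for either cost in (1) and every error profile,

$$\Delta(T,K)=\Theta\big(\Lambda(T,K)\big),$$

with constants that depend only on $\alpha$.

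*Proof.* See Appendix B.

## V. Examples and Discussion

### A. Impact of forecast accuracy and horizon

For power-law costs, $0<T\kappa\le1$ and fixed $r\ge0$, the theorems give the following orders.

| Forecast error | Planning horizon | Minimax loss |
|---|---|---|
| $K(W)=\kappa W$ | $T(T\kappa)^{-1/3}$ | $(T\kappa)^{2/3}$ |
| $K(W)=\kappa W(W/T)^r$ | $T(T\kappa)^{-1/(3+r)}$ | $(T\kappa)^{2/(3+r)}$ |
| Zero up to $W_0\ge13T$, unbounded beyond | $W_0$ | $(T/W_0)^2$ |

To guarantee a small loss $\varepsilon c_0$, it is therefore necessary and sufficient, up to constants, to predict $T/\sqrt\varepsilon$ slots ahead with an error of $\varepsilon^{3/2}/T$ nats per slot. In the worst case, even exact statistics for the service window alone leave a constant loss.

### B. Impact of temporal correlation

Let $P$ be invariant under shifts by $Q$ slots, and let $\hat P$ be the product of its one-slot marginals. Then $\kappa(P,\hat P)$ is the average one-slot entropy minus the entropy rate. For a regular cost and $T\kappa\le1$, Theorem 4 shows that ignoring all temporal correlation costs at most $B_Ac_0(T\kappa)^{2/3}$. This links entropy-based measures of predictability, such as those in [1], to network cost.

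### C. Impact of the cost function

Convexity alone does not give the exponent $2/3$. Take one user with certain demand, $S=1$, cost $L/g$ and period $2T$. In the first half of each period, let $1/g=2/3$. Throughout the second half, let $1/g$ equal either $1/3$ or $1$, with probabilities $\frac12\pm\eta$ and $\frac12\mp\eta$. Choose the sign fairly and independently in each period, and let the model use probability $\frac12$.

Then $\kappa(P,\hat P)\le2\eta^2/T$. A job in a second half costs every policy $2/3$ on average, against $2/3-\eta/3$ when the sign is known. The other jobs can always be served at the lowest price in their windows. Averaging over signs as in Appendix A gives a loss of at least $\eta/6$. Hence $\Delta(T,\kappa)$ is at least of order $\sqrt{T\kappa}$ for the linear cost when $T\kappa\le1$.

### D. Choice of benchmark

We compare with $c^*$ rather than with the bounds of [4]. One reason is that the constraint $\tilde\mu_n\le S$ in [4, Theorem 1] is not implied by the model, because one slot can serve $T$ different jobs.

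For example, take one user with certain demand, $S=1$, cost $L^2/g$, and independent gains uniform on $\{1,9\}$. The stated bound is $1/4$. Now give $1.6/T$ to each of the next $T$ jobs whenever $g=9$, truncating when a job is complete. By the law of large numbers, the cost of this schedule tends to $\frac12(0.2^2+1.8^2/9)=1/5$ as $T\to\infty$.

## VI. Conclusions

For finite state spaces and power-law costs, we determined up to constants the worst-case price of scheduling with imperfect statistics. An excess log-loss of $\kappa\le1/T$ per slot costs a fraction of order $(T\kappa)^{2/3}$ of the peak reactive cost, whatever the dependence among users and slots. The same analysis gives the order of the best planning horizon when forecasts deteriorate with lead time.

The lower bound uses periods that grow as $\kappa$ decreases, so a particular fixed model may be less sensitive. The constants are not optimized. Each plan is a convex program on a tree with $|\Omega|^W$ leaves, and we do not claim an efficient implementation.

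## Appendix A: Proof of Theorems 2 and 5

All constants in this appendix, including those in $O(\cdot)$, depend only on $\alpha$.

**Reduction to one user.** Give all users certain demands and a common gain, equal to $g_t$ for the first cost in (1) and $g_t^{1/\alpha}$ for the second. The smallest value of $g_t$ will be 1. Average a schedule over the users and divide by $S$. The result is a feasible single-user schedule with unit requests. By convexity, its cost $L_t^\alpha/g_t$ is at most the original cost divided by $c_0$, with equality for symmetric schedules. We may therefore take $N=S=c_0=1$.

Let $x_t$ be the service already given, by the end of slot $t$, to jobs $j>t$. Then

$$x_0=0,\qquad 0\le x_t\le T,\qquad L_t=1+x_t-x_{t-1}\ge0.$$

Conversely, every causal sequence with these properties is realized by serving jobs in deadline order.

**The channel.** Let $w$ be an even integer such that $\nu=T/w$ is small. Each period has length $Q=2w+m$ and consists of three stretches:

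- $w$ slots with gain 2;
- $m$ slots with a common gain, which is 1 (*bad*) with probability $q$ and $\gamma$ (*good*) otherwise;
- $w$ slots with gain 1.

The coins of different periods are independent. For restriction 1, take $m=1$ and $\gamma=(T+1)^{\alpha-1}/\nu$. For restriction 2, take $m=w$ and $\gamma=4$.

**A reference schedule.** For a bit $\sigma\in\{0,1\}$, define loads $L_t^*$ over one period as follows.

- In the first stretch use $1+\sigma\nu$, so that $x^*$ rises from 0 to $\sigma T$.
- After a bad coin, use $1-\sigma T/(m+w)$ for the rest of the period.
- After a good coin, use $1+(1-\sigma)T/m$ in the second stretch, so that $x^*$ reaches $T$. Then use $1-\nu$ in the third.

The period always ends with $x^*=0$. Define the price $p_t=(L_t^*)^{\alpha-1}/g_t$. In the first stretch it is $p^{\rm first}=\frac12+O(\nu)$. After a bad coin it is $p^{\rm bad}=1+O(\nu)$. In a good second stretch it is $p^{\rm good}$, which is $O(\nu)$ under restriction 1 and $\frac14+O(\nu)$ under restriction 2. In the third stretch it is always $1+O(\nu)$.

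Define $q_\sigma$ by

$$p^{\rm first}=q_\sigma\,p^{\rm bad}+(1-q_\sigma)\,p^{\rm good}. \tag{4}$$

Then $q_\sigma=\frac12+O(\nu)$ under restriction 1, and $q_\sigma=\frac13+O(\nu)$ under restriction 2. Choose $\nu_0\in(0,1)$ so that, for all $\nu\le\nu_0$ and both bits, $q_\sigma\in[\frac14,\frac34]$ and both $p^{\rm first}$ and $p^{\rm good}$ are below every third-stretch price. The two coin laws then satisfy

$$\mathrm{KL}(q_1\|q_0)\le\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le a_1\nu^2. \tag{5}$$

For a sequence $\boldsymbol\sigma=(\sigma_i)$, let $P^{\boldsymbol\sigma}$ use $q_{\sigma_i}$ in period $i$. The reference schedule uses $\sigma_i$ in that period.

**Comparison with the reference.** Take any schedule, put $\delta_t=x_t-x_t^*$, and let $H$ be a multiple of $Q$. Let $D$ be the divergence of $L\mapsto L^\alpha$. Summation by parts gives

$$\sum_{t\le H}\frac{L_t^\alpha-(L_t^*)^\alpha}{g_t}
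=\sum_{t\le H}\frac{D(L_t,L_t^*)}{g_t}+\alpha\sum_{t<H}\delta_t(p_t-p_{t+1})+\alpha p_H\delta_H .$$

The last term is nonnegative. The price can change at only three places.

- At the end of a first stretch, $\delta_t$ is fixed before the coin is seen. The corresponding term has mean zero by (4).
- At the end of a good second stretch, $\delta_t\le0$ and the price rises.
- At the end of a period, $\delta_t\ge0$ and the price falls.

Hence, under $P^{\boldsymbol\sigma}$,

$$\mathbb E\sum_{t\le H}\frac{L_t^\alpha-(L_t^*)^\alpha}{g_t}\ge\mathbb E\sum_{t\le H}\frac{D(L_t,L_t^*)}{g_t}. \tag{6}$$

**Hidden bits.** Draw the $\sigma_i$ as independent fair bits. Suppose that the forecasts issued up to position $w/2$ of period $i$ do not depend on $\sigma_i$. In the first $w/2$ slots of that period, the load of any policy is then independent of $\sigma_i$.

The function $L\mapsto D(L,1)+D(L,1+\nu)$ is minimized in $[1,1+\nu]$. There the second derivative of $L^\alpha$ is bounded below, so the minimum is at least a constant times $\nu^2$. These slots have gain 2 and make up at least one sixth of all slots. The right side of (6), averaged over $\boldsymbol\sigma$, is therefore at least $a_2\nu^2H$ for some $a_2>0$.

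The expected reference cost of a period depends only on its own bit. By the strong law, the average reference cost equals its mean $\bar c$ for almost every $\boldsymbol\sigma$, so $c^*\le\bar c$ almost surely. Costs are bounded, so the reverse Fatou lemma gives $\mathbb E_{\boldsymbol\sigma}c^\wp\ge\bar c+a_2\nu^2$. Thus, for every policy, some fixed $\boldsymbol\sigma$ satisfies

$$c^\wp-c^*\ge a_2\nu^2. \tag{7}$$

Fix an even integer $a_3\ge\max\{2,\,1/\nu_0,\,a_1^{1/3}\}$.

**Proof of Theorem 2.** Assume $\kappa>0$. Take $\hat P=P^{(0,0,\dots)}$ and

$$w=a_3\big\lceil\max\{T,(T^2/\kappa)^{1/3}\}\big\rceil.$$

By (5), $\kappa(P^{\boldsymbol\sigma},\hat P)\le a_1\nu^2/Q\le a_1T^2/w^3\le\kappa$ for every $\boldsymbol\sigma$. Also

$$\frac{\min\{1,(T\kappa)^{1/3}\}}{2a_3}\le\nu\le\nu_0.$$

The model does not depend on the bits, so (7) applies. ∎

**Proof of Theorem 5.** If $K\equiv0$ there is nothing to prove. Otherwise, let $W_0$ be the least $W\ge T$ with $K(W)\ge(T/W)^2$. Then $\Lambda\le8(T/W_0)^2$. This is clear if $W_0=T$, and otherwise follows by taking $W=W_0-1$.

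Set $w=a_3W_0$. Let $\hat P_s$ be the true conditional law, except that coins first revealed in slots $t\ge s+W_0$ are given bias $q_0$. Then $\mathcal K_W=0$ for $W\le W_0$. For $W>W_0$, each coin contributes to at most $W$ forecasts, so

$$\mathcal K_W\le\frac{Wa_1\nu^2}{Q}\le\frac{WT^2}{W_0^3}\le\frac{W}{W_0}K(W_0)\le K(W).$$

Since $w/2\ge W_0$, the hidden-bit condition holds. Now apply (7) with $\nu=T/(a_3W_0)$. ∎

## Appendix B: Proof of Theorems 4 and 7

Scale the cost so that $c_0=1$. Fix $W\ge13T$ and put $\epsilon=16\pi^2T^2/W^2<1$.

We use two standard inequalities for laws $p,\hat p$ on a finite set [16]. For every real function $V$,

$$\sum\big(\sqrt p-\sqrt{\hat p}\big)^2\le\mathrm{KL}(p\|\hat p),\qquad
\mathbb E_pV\le\mathrm{KL}(p\|\hat p)+\ln\mathbb E_{\hat p}\,e^V. \tag{8}$$

The first lemma replaces the weights of the jobs served in a slot by a single weight for that slot.

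**Lemma 8.** For $0\le\ell<W$ and $0\le\tau\le T$, define $\lambda$, $r$ and $\rho$ by

$$\lambda(\ell)=\frac{\theta(\ell)+\epsilon/W}{1+\epsilon},\qquad
\theta(\ell+\tau)=\lambda(\ell)\big(1+r(\ell,\tau)\big),\qquad
\rho(\ell)=\max_\tau|r(\ell,\tau)|.$$

Then $\sum_\ell\lambda(\ell)=1$, and

$$\theta\le4/W,\qquad\lambda\le5/W,\qquad\rho\le3,\qquad\lambda\rho^2\le30\epsilon/W.$$

*Proof.* The sum is immediate, and $W'\ge W/2$ gives the bounds on $\theta$ and $\lambda$. The function $\psi=\sqrt\theta$ is $4\pi W^{-3/2}$-Lipschitz on $\mathbb Z$. Hence $|\psi(\ell+\tau)-\psi(\ell)|\le\eta$, where $\eta=\sqrt{\epsilon/W}$.

Put $v=\psi(\ell)^2+\eta^2=(1+\epsilon)\lambda\le2\lambda$. Then $0\le\theta(\ell+\tau)\le2v\le4\lambda$, so $\rho\le3$. Moreover,

$$|\theta(\ell+\tau)-v|\le2\psi(\ell)\eta+\eta^2\le\eta\sqrt{5v}\le\eta\sqrt{10\lambda},
\qquad v-\lambda=\epsilon\lambda\le\eta\sqrt{5\lambda}.$$

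Therefore $\lambda\rho^2\le(\sqrt{10}+\sqrt5)^2\eta^2\le30\epsilon/W$. ∎

A single slot can carry a load of order $T$. The next lemma prevents this from entering the constants.

**Lemma 9.** There is $\beta\ge1$, depending only on $A$, with the following property. Let a schedule for any set of jobs be stable under a law $R$ for the slots $t\ge s$. Put $U=W^{-1}\sum_{t\in I_s}C_t(\mathbf L_t)$. Then

$$\mathbb E_R\exp\big[(U/\beta-1)_+\big]\le1+\epsilon.$$

*Proof.* Taking $\mathbf b=\mathbf e=\mathbf a$ and $\rho=\frac12$ in (R2) gives $\nabla C(\mathbf a)\cdot\mathbf a\le AC(\mathbf a)$. Thus $C(x\mathbf a)\le x^AC(\mathbf a)$ for $x\ge1$. Convexity, followed by (R2) at $\mathbf a+S\mathbf 1$ with $\mathbf b=3AS\mathbf 1$ and $\rho=1/(3A)$, gives

$$C(\mathbf a+S\mathbf 1)-C(\mathbf a)\le\nabla C(\mathbf a+S\mathbf 1)\cdot S\mathbf 1\le\tfrac13\big(C(\mathbf a+S\mathbf 1)+(3A)^A\big).$$

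Rearranging,

$$C(\mathbf a+S\mathbf 1)-C(\mathbf a)\le\tfrac12C(\mathbf a)+\tfrac12(3A)^A. \tag{9}$$

Write $f_i=C_i(\mathbf L_i)$ and $Z_t=\sum_{i=t}^{t+T-1}f_i$. Let $\mu$ be the supremum of $\mathbb E_R[Z_t\mid\omega_1^t]$ over $t\ge s$ and histories of positive probability. It is finite because loads are bounded.

On one such history, cancel all proactive service in slots $t,\dots,t+T-1$. Each of these slots then costs at most 1. In the next $T$ slots the load rises by at most $S\mathbf 1$, and later slots are unaffected. Stability and (9) give

$$\mathbb E_R[Z_t\mid\omega_1^t]\le T+\tfrac12\mu+\tfrac12(3A)^AT.$$

Hence $\mu\le bT$, where $b=2+(3A)^A$.

For each integer $n\ge1$,

$$Z_t^n\le n!\sum_{t\le i_1\le\dots\le i_n<t+T}f_{i_1}\cdots f_{i_n}.$$

Conditioning successively at times $i_{n-1},\dots,i_1,t$ gives $\mathbb E_R[Z_t^n\mid\omega_1^t]\le n!\,(bT)^n$. Therefore

$$\mathbb E_R\big[e^{Z_t/(4bT)}\mid\omega_1^t\big]\le4/3.$$

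Put $k=W/T$ and $\beta=8b$. Cover $I_s$ by at most $2k$ consecutive blocks of length $T$ and condition block by block. This gives $\mathbb E_R\,e^{2kU/\beta}\le(4/3)^{2k}\le e^k$. Finally,

$$\mathbb E_R\,e^{(U/\beta-1)_+}\le1+\mathbb E_R\,e^{2k(U/\beta-1)}\le1+e^{-k}\le1+\epsilon.\qquad∎$$

Both theorems follow from the next statement.

**Proposition 10.** For each $s$, let $\mathbf y^s$ be a schedule for a set of jobs containing $\mathcal J_s\cap\{1,2,\dots\}$. Suppose that, for $s\ge1$ and $P$-almost every past $\omega_1^{s-1}$, it is stable under $\hat P_s$. Then the schedule (3) satisfies

$$c(\mathbf y)-c^*\le340A\beta\,(\epsilon+\mathcal K_W).$$

*Proof.* We may assume $\mathcal K_W<\infty$. Let $\mathbf y^*$ be stable under $P$, so that $c(\mathbf y^*)=c^*$. Write $\mathbf L^s_t$ and $\mathbf L_t^*$ for the loads of $\mathbf y^s$ and $\mathbf y^*$, and $D_t$ for the divergence of $C_t$.

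**Step 1: a pathwise inequality.** For $t\in I_s$ with $t\ge1$, put $\ell=t-s$ and

$$\mathbf e_t^s=\sum_{\tau=0}^Tr(\ell,\tau)\,(\mathbf y^s-\mathbf y^*)(t,t+\tau),\qquad
M_t^s=A\big(C_t(\mathbf L_t^s)+C_t(\mathbf L_t^*)\big).$$

Service is nonnegative, so $|\mathbf e_t^s|\le\rho(\ell)(\mathbf L_t^s+\mathbf L_t^*)$. By the definition of $r$,

$$\sum_j\theta(j-s)(\mathbf y^s-\mathbf y^*)(t,j)=\lambda(\ell)\big(\mathbf L_t^s-\mathbf L_t^*+\mathbf e_t^s\big). \tag{10}$$

If $t\le j\le t+T$ and $\theta(j-s)\ne0$, then $t-W<s\le t$. Summing (10) over this range of $s$ therefore gives

$$\mathbf L_t=\sum_s\lambda(t-s)\big(\mathbf L_t^s+\mathbf e_t^s\big).$$

Apply Jensen's inequality, then the identity

$$C(\mathbf a+\mathbf e)-C(\mathbf b)=\nabla C(\mathbf a)\cdot(\mathbf a-\mathbf b+\mathbf e)+D(\mathbf a+\mathbf e,\mathbf a)-D(\mathbf b,\mathbf a),$$

and then (R1). With $\lambda$ and $\rho$ evaluated at $t-s$, we obtain

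$$C_t(\mathbf L_t)-C_t(\mathbf L_t^*)\le\sum_s\lambda\Big[\nabla C_t(\mathbf L_t^s)\cdot(\mathbf L_t^s-\mathbf L_t^*+\mathbf e_t^s)-\tfrac12D_t(\mathbf L_t^*,\mathbf L_t^s)+\rho^2M_t^s\Big]. \tag{11}$$

**Step 2: the terms of one plan.** Fix $s\ge1$ and a past of positive $P$-probability. In Steps 2–4, $\mathbb E$ and $\hat{\mathbb E}$ refer to $P_s^W$ and $\hat P_s^W$. Put

$$\zeta=\epsilon+\mathrm{KL}\big(P_s^W\|\hat P_s^W\big).$$

For a schedule $\mathbf z$, let $U^{\mathbf z}$ be its realized average cost over $I_s$, and define

$$X(\mathbf z)=\sum_{t\in I_s}\nabla C_t(\mathbf L_t^s)\cdot\sum_j\theta(j-s)(\mathbf y^s-\mathbf z)(t,j).$$

Write $U=U^{\mathbf y^s}$, $U^*=U^{\mathbf y^*}$, $\bar U=U+U^*$ and $X=X(\mathbf y^*)$. Let

$$\mathcal D=\sum_{t\in I_s}\lambda(t-s)\,D_t(\mathbf L_t^*,\mathbf L_t^s).$$

Since $\sum_{t\in I_s}M_t^s=AW\bar U$, the terms of (11) that belong to $s$ sum to at most

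$$\Gamma_s=X-\tfrac12\mathcal D+30\epsilon A\bar U.$$

Every job in $\mathcal J_s$ is served entirely within $I_s$. We may therefore move each such job $j$ from $\mathbf y^s$ toward $\mathbf z$ by a small multiple of $\theta(j-s)$. Stability gives the first inequality below, and (R2) with $\rho=4/W$ gives the second:

$$\hat{\mathbb E}X(\mathbf z)\le0,\qquad|X(\mathbf z)|\le4A(U+U^{\mathbf z}). \tag{12}$$

By (10), (R2), (R3), Cauchy–Schwarz and Lemma 8,

$$|X|\le\Big(\sum_t\lambda M_t^s\Big)^{1/2}\Big[\mathcal D^{1/2}+\Big(\sum_t\lambda\rho^2M_t^s\Big)^{1/2}\Big],$$

and hence

$$X^2\le10A\bar U\big(\mathcal D+30\epsilon A\bar U\big). \tag{13}$$

**Step 3: removing expensive paths.** Let $V=(U/\beta-1)_+$ and $V^*=(U^*/\beta-1)_+$. Lemma 9 gives $\hat{\mathbb E}e^V\le1+\epsilon$ and $\mathbb Ee^{V^*}\le1+\epsilon$. Together with (8), these imply

$$\hat{\mathbb E}V\le\epsilon,\qquad\mathbb EV^*\le\epsilon,\qquad\mathbb EV\le\zeta.$$

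Let $\mathcal G=\{U\le2\beta,\ U^*\le2\beta\}$. Markov's inequality gives $P_s(\mathcal G^c)\le2\zeta$. The pointwise bound $\hat p\le2p+2(\sqrt p-\sqrt{\hat p})^2$ and (8) then give $\hat P_s(\mathcal G^c)\le6\zeta$.

Set $Y=X\,1_{\mathcal G}$. Since $\bar U\le\beta(2+V+V^*)$ and $\epsilon\le\min\{1,\zeta\}$,

$$\mathbb E(X-Y)\le4A\,\mathbb E[\bar U1_{\mathcal G^c}]\le24A\beta\zeta,\qquad30\epsilon A\,\mathbb E\bar U\le120A\beta\zeta. \tag{14}$$

The schedule $\mathbf y^*$ may be expensive under the forecast, so we stop it. Let $\mathbf z$ follow $\mathbf y^*$ until the first slot $t\in I_s$, if any, with $\sum_{i=s}^tC_i(\mathbf L_i^*)>2\beta W$. In that slot and all later ones, $\mathbf z$ gives no proactive service.

This schedule is causal and feasible. It has $U^{\mathbf z}\le2\beta+1\le3\beta$ on every path, and $X(\mathbf z)=X$ on $\mathcal G$. By (12),

$$\hat{\mathbb E}Y=\hat{\mathbb E}X(\mathbf z)-\hat{\mathbb E}\big[X(\mathbf z)1_{\mathcal G^c}\big]
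\le4A\beta\big(4\hat P_s(\mathcal G^c)+\hat{\mathbb E}V\big)\le100A\beta\zeta. \tag{15}$$

**Step 4: changing the measure.** On $\mathcal G$ we have $\bar U\le4\beta$. Thus (12) and (13) give

$$|Y|\le16A\beta,\qquad Y^2\le40A\beta\,(\mathcal D+120\epsilon A\beta).$$

Let $p$ and $\hat p$ be the two mass functions, and put $h^2=\sum(\sqrt p-\sqrt{\hat p})^2$. We have

$$p-\hat p=2\sqrt p\,\big(\sqrt p-\sqrt{\hat p}\big)-\big(\sqrt p-\sqrt{\hat p}\big)^2.$$

By Cauchy–Schwarz and (8),

$$
\begin{aligned}
\mathbb EY-\hat{\mathbb E}Y&\le2h\sqrt{\mathbb EY^2}+16A\beta h^2
\le\frac{\mathbb EY^2}{80A\beta}+96A\beta h^2\\
&\le\tfrac12\mathbb E\mathcal D+60A\beta\epsilon+96A\beta h^2
\le\tfrac12\mathbb E\mathcal D+96A\beta\zeta .
\end{aligned}\tag{16}
$$

The term $\frac12\mathbb E\mathcal D$ cancels the curvature term in $\Gamma_s$. Adding (14)–(16) gives

$$\mathbb E\Gamma_s\le340A\beta\zeta.$$

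**Step 5: summation.** Sum (11) over $t\le H$ and group the terms by $s$. At most $2W^2$ terms have $s\le0$ or $s>H-W+1$, and each is bounded independently of $H$. Hence

$$\sum_{t\le H}\mathbb E_P\big[C_t(\mathbf L_t)-C_t(\mathbf L_t^*)\big]
\le340A\beta\sum_{s=1}^H\Big(\epsilon+\mathbb E_P\,\mathrm{KL}\big(P_s^W\|\hat P_s^W\big)\Big)+O(1).$$

Divide by $H$ and take the limit superior. ∎

**Proof of Theorem 7.** Each plan with $s\ge1$ in Definition 6 is stable under its forecast, so Proposition 10 gives the stated bound. For $W<13T$ we have $(T/W)^2>1/169$, and reactive service loses at most 1. Thus $\Delta(T,K)=O(\Lambda(T,K))$. Theorem 5 gives the reverse inequality. ∎

**Proof of Theorem 4.** Since $\kappa(P,\hat P)$ is finite, every finite history of positive $P$-probability has positive $\hat P$-probability. The schedule of $\wp_{\mathcal M}$ is therefore stable under $\hat P_s$ for $P$-almost every past.

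Take every $\mathbf y^s$ to be this schedule. Then (3) returns the same schedule, and Proposition 10 with (2) gives

$$c^{\wp_{\mathcal M}}-c^*\le340A\beta\Big(\frac{16\pi^2T^2}{W^2}+W\kappa\Big)\qquad\text{for every }W\ge13T.$$

If $\kappa>0$, choose $W=\lceil13T(T\kappa)^{-1/3}\rceil$. If $\kappa=0$, let $W\to\infty$. The formula for $\Delta(T,\kappa)$ follows from Theorem 2, using reactive service when $T\kappa>1$. ∎

## Appendix C: Examples of Regular Costs

**One variable.** Let $C(x)=|x|^\alpha$ with $\alpha>1$. The conditions are homogeneous and are trivial when $a=b=0$, so assume $a+b=1$. Then $M\ge2^{1-\alpha}A$ and $|e|\le\rho\le3$.

Condition (R2) follows from $|C'(a)|\le\alpha$. The ratio $D(b,a)/(a-b)^2$ extends to a continuous positive function on the segment $a+b=1$, with value $C''(\frac12)/2$ at the midpoint. It is therefore bounded below, which gives (R3).

For (R1), first let $a\ge\frac13$. Then $D(a+e,a)=O(e^2)$, by Taylor's theorem when $|e|\le\frac16$ and by boundedness otherwise. Now let $a<\frac13$. Then $D(b,a)\ge\delta$ for some $\delta>0$ depending only on $\alpha$. Also $D(a+e,a)$ is bounded and tends to zero with $e$, uniformly in $a$. It is thus at most $\delta/2+O(\rho^2)$. All three conditions hold for some $A=A(\alpha)$.

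**Power-law costs.** The conditions are preserved, with the same $A$, under composition with a linear form that has nonnegative coefficients. They are also preserved under sums: (R1) and (R2) add, and (R3) follows by Cauchy–Schwarz. Hence every cost

$$\sum_i\big(\mathbf w_i(\mathbf g)\cdot\mathbf L\big)^\alpha,\qquad\mathbf w_i(\mathbf g)\ge0,$$

is $A(\alpha)$-regular. This includes both costs in (1).

**Strongly convex costs.** Let $C$ be nondecreasing on $\mathbb R_+^N$, with Hessian between two positive multiples of the identity on $\mathbb R^N$. Add a constant so that $C(\mathbf 0)>0$, which does not change differences of costs. For $\mathbf a\ge0$, both $\|\mathbf a\|^2$ and $\|\nabla C(\mathbf a)\|^2$ are $O(C(\mathbf a))$. Also $D(\mathbf b,\mathbf a)=\Theta(\|\mathbf b-\mathbf a\|^2)$. Conditions (R1)–(R3) follow, with $A$ depending on $C$.
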